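# The size of exact aggregate models for storage fleets under uncertain demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heterogeneous fleet of lossless charging devices can be dispatched optimally on a single bus, over $T$ time slots, using only $T$ linear constraints on its aggregate power. These constraints are selected once the inflexible demand is known. We ask how many are needed when the demand is an affine function of $r$ unknown parameters. We consider models that contain the fleet's feasible set, use no auxiliary variables, and give the exact minimum of a convex generation cost for every parameter value. For overnight fleets, whose availability windows are intervals sharing a slot, and for $1\le r\le (T-1)/8$, the worst-case number of constraints lies between $2^{\sqrt{rT}/5}$ and $2^{O(\sqrt{rT}\log T)}$. One unknown parameter therefore rules out polynomial size, even with identical chargers and a known quadratic cost. The upper bound is independent of the number of devices, and one model serves all convex costs. For fixed $r$ the number remains subexponential for all interval windows, whereas arbitrary availability sets can require $2^{\lfloor T/2\rfloor}$ constraints with $r=1$.

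## I. Introduction and Motivations

System operators cannot schedule millions of electric vehicles one by one. They rely on aggregators to summarise each fleet by constraints on its total power. Such a summary is useful only if it is small and leads to the right dispatch.

Exact descriptions of aggregate flexibility are known for fully available devices [3], for devices with partial availability [2], and for broader classes of resources [4], [5]. As linear systems in the aggregate power, they generally have exponentially many inequalities. Angeli, Dong and Strbac [1] showed that optimal dispatch needs far fewer. Given the inflexible demand, $T$ inequalities preserve the minimum generation cost, whatever the fleet size and the convex cost function. The underlying structure is Fujishige's lexicographically optimal base [6].

An aggregator, however, often has to submit its model before the net demand is known. The level of wind output may be uncertain, for instance. It is natural to hope that a few uncertain parameters would raise the size from linear to polynomial. For *linear* objectives over a polymatroid, a fixed number of parameters does yield only polynomially many optimality regions [7].

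In this paper we show that the hope fails. For overnight fleets, we determine the true growth up to a logarithmic factor in the exponent. Table I summarises the results, all of which concern the single-bus problem and the exact outer models defined in Section II.

**Table I. Worst-case model size with $1\le r\le(T-1)/8$ demand parameters.**

| Availability | Lower bound | Upper bound |
|---|---|---|
| Full | | $(2T+1)^{r+1}$ |
| Intervals sharing a slot | $2^{\sqrt{rT}/5}$ | $2^{O(\sqrt{rT}\log T)}$ |
| Arbitrary intervals | $2^{\sqrt{rT}/5}$ | $2^{O(r^{1/4}T^{3/4}\sqrt{\log T})}$ |
| Arbitrary sets | $2^{\lfloor T/2\rfloor}$ | $2^T-2$ |

The two middle rows are the contribution. The first row is elementary, and the last adapts a known phenomenon.

The closest earlier results come from parametric optimisation, surveyed in [8]. Parametric minimum cut problems can have exponentially many solutions [9], even with two monotone parameters [10]. Those constructions are free to link any two nodes. A device with an interval window can link two slots only by treating all intervening slots in the same way, and our upper bounds show that this makes exponential growth impossible. Parametric shortest paths have quasi-polynomial complexity [11], [12], and our lower bound shows that overnight fleets exceed it. We know of no earlier superpolynomial lower bound or subexponential upper bound for interval fleets with a fixed number of parameters.

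Section II turns the question into a counting problem, and Section III treats full availability. Sections IV and V give the two bounds for overnight fleets. Section VI considers general intervals, and Section VII concludes. Proofs are collected in the Appendix.

## II. Aggregate models for uncertain demand

Let $\mathcal T=\{1,\dots,T\}$, with $T\ge2$. We write $x(W)=\sum_{t\in W}x(t)$ and $(p,q]=\{p+1,\dots,q\}$. Logarithms are in base 2, and implied constants are absolute unless stated otherwise.

Device $j$ draws between $0$ and $\bar P_j$ in each slot of its nonempty availability set $\mathcal A_j$, and nothing elsewhere. It must receive total energy $\bar E_j\in[0,\bar P_j|\mathcal A_j|]$. Define

$$f(W)=\sum_j\min\{\bar P_j|\mathcal A_j\cap W|,\ \bar E_j\}.$$

By [1], [2], the set of feasible aggregate profiles is

$$\mathcal D=\{d\in\mathbb R^T:\ d(\mathcal T)=f(\mathcal T),\ \ d(W)\le f(W)\ \ \forall\, W\subset\mathcal T\}.$$

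The inflexible demand is known only to belong to a family

$$D^I_\theta=D_0+\theta_1D_1+\dots+\theta_rD_r,\qquad \theta\in\Theta\subseteq\mathbb R^r .$$

Let $C(g)$ be the least cost at which the generators can produce power $g$. We allow any closed proper convex $C$, with value $+\infty$ outside the generation limits. The dispatch problem over a set $\mathcal P$ is

$$\inf_{d\in\mathcal P}\ \sum_{t\in\mathcal T}C\big(D^I_\theta(t)+d(t)\big).\tag{1}$$

An *aggregate model* is a polyhedron $\mathcal P\supseteq\mathcal D$ described by the equation $d(\mathcal T)=f(\mathcal T)$ and finitely many linear inequalities in $d$. Its *size* is the number of inequalities. Their coefficients are arbitrary, but may not depend on the realised $\theta$. The model is *exact for $C$* if (1) has the same value over $\mathcal P$ as over $\mathcal D$ for every $\theta\in\Theta$. The setting of [1] is $r=0$.

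For $\lambda\in\mathbb R$, let

$$F_{\theta,\lambda}(V)=f(V)+D^I_\theta(V)-\lambda|V|.\tag{2}$$

Call a nonempty proper subset of $\mathcal T$ *critical* if it is the unique minimiser of (2) for some $\theta\in\Theta$ and some $\lambda$. For a fixed demand, the critical sets are the nested sublevel sets used in [1]. The following lemma relates their number to the size of a model.

**Lemma 1.**

(i) *The inequalities $d(W)\le f(W)$, with $W$ critical, form a model that is exact for every $C$.*

(ii) *Suppose that $D^I_\theta>0$ on $\Theta$, and that*

$$f(U)+f(V)>f(U\cup V)+f(U\cap V)\tag{3}$$

*whenever neither of $U,V$ contains the other. Let $C$ be finite, differentiable and strictly convex on $(0,\infty)$. If there are $K$ critical sets of equal cardinality, then every model exact for $C$ has size at least $K$.*

## III. A polynomial model for full availability

We shall repeatedly use a standard fact: $n$ affine functions on $\mathbb R^s$ take at most

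$$(2n+1)^s\tag{4}$$

sign patterns in $\{-,0,+\}^n$. It follows by induction, since a new hyperplane adds at most twice the number of patterns that occur on it.

Suppose that $\mathcal A_j=\mathcal T$ for all $j$. Then $f(V)$ depends only on $|V|$, so every slot of a critical set has smaller inflexible demand than every slot outside it. Each critical set thus has the form $\{t:D^I_\theta(t)<\mu\}$. By (4) and Lemma 1, at most $(2T+1)^{r+1}$ inequalities suffice.

## IV. A lower bound for overnight availability

We call a fleet *overnight* if its windows are intervals with a common slot. This idealises the evening arrivals and morning departures in the case study of [1].

We shall build critical sets that spell out the binary digits of the parameters. A digit can be obtained from a threshold test once the more significant digits have been subtracted. The obstacle is that a device responds only to the total number of selected slots in its window. To let it read a single digit, we write the digits as balanced words of decreasing amplitude.

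For a bit $b$, put $\bar b=1-b$ and

$$\omega_i(b)=\underbrace{b\cdots b}_{i}\ \underbrace{\bar b\cdots\bar b}_{2i}\ \underbrace{b\cdots b}_{i}.$$

These words have three properties.

- **(P1)** The whole word contains $2i$ ones, whatever $b$ is.
- **(P2)** Its prefixes of lengths $i$ and $3i$ contain $ib$ and $i+i\bar b$ ones, respectively.
- **(P3)** Changing $b$ changes the number of ones in any prefix by at most $i$.

Fix $n\ge1$, let $L=2rn(n+1)$, and assume $T\ge2L+1$. In this section and its proofs, the first $2L+1$ slots are relabelled $-L,\dots,L$. Slot $0$ and any slots beyond $L$ are called *idle*.

Let $\Theta=[0,2^n-1]^r$. For an integer vector $\theta\in\Theta$, write $\theta_a=\sum_{i=1}^n2^{i-1}b_{a,i}$. Define $W^\theta$ as the set whose indicator on slots $1,\dots,L$ is

$$\omega_n(b_{1,n})\cdots\omega_1(b_{1,1})\ \ \cdots\ \ \omega_n(b_{r,n})\cdots\omega_1(b_{r,1}).$$

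The same string is written outwards on slots $-1,\dots,-L$, and idle slots are excluded. This gives $2^{rn}$ distinct sets, all of cardinality $L$. Table II shows a small case.

**Table II. The sets $W^\theta$ for $r=1$, $n=2$, $T=25$.**

| $\theta$ | Slots 1 to 8 | Slots 9 to 12 |
|---|---|---|
| 0 | 00111100 | 0110 |
| 1 | 00111100 | 1001 |
| 2 | 11000011 | 0110 |
| 3 | 11000011 | 1001 |

The next lemma shows that one overnight device can read any more significant digit.

**Lemma 2.** *Let slot $v$ lie in a word encoding $b_{a,i}$. Let $l>i$, and let $\beta$ denote either $b_{a,l}$ or $\bar b_{a,l}$. There are an interval $A$ containing $0$ and $v$, with $|t|<|v|$ for all $t\in A\setminus\{v\}$, and an integer $1\le\tau\le|A|$, such that for every integer $\theta\in\Theta$*

$$|(W^\theta\cap A)\setminus\{v\}|<\tau\iff\beta=1.$$

Suitable numbers of these devices make every $W^\theta$ critical, which gives our first main result.

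**Theorem 1.** *Let $r\ge1$ and $T\ge8r+1$. There are an overnight fleet, with unit rated powers and integer energy targets, and an affine family of positive demands on a box in $\mathbb R^r$, such that every aggregate model exact for $C(g)=g^2$ has size at least*

$$2^{\sqrt{rT}/5}.$$

*The same holds for any one cost that is finite, differentiable and strictly convex on $(0,\infty)$.*

The uncertain quantity can also be the size of the fleet. Although the number of constraints selected in [1] does not depend on that size, no small selection need work for all sizes.

**Corollary 1.** *For every $T\ge9$ there are a known demand and a fleet, made of an overnight fleet and one-slot devices, with the following property. Let $\mathcal P$ be an aggregate model of the fleet. If $\nu\mathcal P$ is exact for $\nu$ copies of the fleet under $C(g)=g^2$, for every integer $\nu\ge1$, then $\mathcal P$ has size at least $2^{\sqrt T/5}$.*

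**Remark 1.** Without the interval restriction, long words are unnecessary. Take $r=1$ and $n=\lfloor T/2\rfloor$. Let successive slots carry $b_n,\bar b_n,\dots,b_1,\bar b_1$, with one idle slot if $T$ is odd. In place of Lemma 2, use $\tau=1$ and $A=\{u,v\}$, where slot $u$ carries $1-\beta$. The proof of Theorem 1, with the slots processed in this order, gives the lower bound $2^{\lfloor T/2\rfloor}$. This is the fleet counterpart of [9], [10].

## V. A nearly matching aggregate model

The construction above spends about $n^2$ slots on $n$ digits. We now show that this cost is unavoidable, up to logarithmic factors.

Let $r\ge1$ and $\xi=(\theta,\lambda)\in\mathbb R^{r+1}$. It is convenient to study all functions

$$F_\xi(V)=\sum_j\phi_j(|V\cap\mathcal A_j|)+D^I_\theta(V)-\lambda|V|,\tag{5}$$

where each $\mathcal A_j$ is an interval and each $\phi_j:\mathbb R\to\mathbb R$ is concave. Fleets correspond to $\phi_j(x)=\min\{\bar P_jx,\bar E_j\}$. Let $\mathcal U$ be the family of sets that uniquely minimise (5) for some $\xi$. By Lemma 1(i), it suffices to bound $|\mathcal U|$.

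For each *instant* $t\in\{0,\dots,T\}$, put $X_W(t)=|W\cap(0,t]|$. Given an integer-valued function $y$ on the instants and an integer $m\ge0$, we say that $W$ lies in the *band* $(y,m)$ if

$$y(t)\le X_W(t)\le y(t)+m\quad\text{for all }t.$$

An instant is *low* for $W$ if the first inequality is an equality, and *high* if the second is.

All subsets of $\mathcal T$ fit into $2^{T/m}$ bands of width $2m$, while a band of width zero holds at most one set. We shall narrow the bands one unit at a time, by separating high instants from low ones.

Fix $y$ and two instants $p<q$, and let $I=(p,q]$. For each window $\mathcal A_j=(s,t]$ that meets $I$, define

$$o_j=y(p)-y(\min\{s,p\})+y(\max\{t,q\})-y(q).$$

This estimates the number of selected slots in $\mathcal A_j\setminus I$. For $Z\subseteq I$, put

$$G_\xi(Z)=\sum_{j:\,\mathcal A_j\cap I\ne\emptyset}\phi_j\big(o_j+|Z\cap\mathcal A_j|\big)+D^I_\theta(Z)-\lambda|Z|.\tag{6}$$

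The key observation is that, when one end of $I$ is high and the other is low, all the estimates err in the same direction. A monotone comparison in the style of Topkis [13] then applies.

**Lemma 3.** *Let $W$ be the unique minimiser of $F_\xi$, and suppose that it lies in the band $(y,m)$. Let $Z$ be any minimiser of $G_\xi$. If $p$ is low and $q$ is high, then $Z\supseteq W\cap I$. If $p$ is high and $q$ is low, then $Z\subseteq W\cap I$.*

Draw the arc $q\to p$ if some minimiser of (6) has more than $y(q)-y(p)$ elements, and the arc $p\to q$ otherwise. These arcs form a tournament on the instants, which depends only on $y$ and $\xi$. In the two cases of Lemma 3, $|W\cap I|$ equals $y(q)-y(p)+m$ and $y(q)-y(p)-m$, respectively. Hence, for $m\ge1$,

$$\text{every arc between a high and a low instant points to the low one.}\tag{7}$$

Sets related in this way have few separators. The proof adapts Yannakakis's halving argument for cliques and stable sets [14].

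**Lemma 4.** *Let $\sigma(n)=(n+1)^{1+\lfloor\log n\rfloor}$. Every tournament on at most $n$ vertices has a family of at most $\sigma(n)$ vertex sets with the following property. Whenever $Y^+$ and $Y^-$ are disjoint and all arcs between them point to $Y^-$, some member contains $Y^+$ and avoids $Y^-$.*

We apply this within groups of consecutive instants, ignoring the arcs between groups.

**Lemma 5.** *Partition the instants into $\gamma$ groups. Suppose that, for every $y$, the arcs within the groups jointly take at most $\Gamma$ configurations as $\xi$ varies. Then*

$$\log|\mathcal U|\le5\sqrt{TB},\qquad B=\log\Gamma+\gamma\log\sigma(T+1).$$

It remains to bound $\Gamma$. When no window fits inside $I$, minimising (6) reduces to shortest path problems. Their parameter regions can be counted by path doubling and sign patterns, a technique due to earlier work on parametric complexity [11], [12], [15].

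**Lemma 6.** *Suppose that $(p,q]$ contains no window whenever $p<q$ belong to the same group. Then one may take $\log\Gamma=O(r\log^2T)$.*

These lemmas yield our second main result.

**Theorem 2.** *Suppose that all windows are intervals, and that some set of $k$ slots meets every window of more than one slot. For any affine demand family with $r\ge1$ parameters, there is an aggregate model of size at most*

$$2^{O\left(\sqrt{(r+k)T}\,\log T\right)}$$

*that is exact for every $C$. The bound does not depend on the number of devices or on their ratings.*

Overnight fleets have $k=1$, so the exponent in Theorem 1 is optimal up to a factor $O(\log T)$. If every device stays connected for at least a fraction $\varepsilon$ of the horizon, equally spaced slots give $k\le1/\varepsilon$.

## VI. General interval availability

When short windows are scattered over the horizon, $k$ can be of order $T$, and Theorem 2 gives no information. However, (6) is itself a function of the form (5) on a shorter horizon. This allows a recursion.

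**Theorem 3.** *For any fleet with interval windows and any affine demand family with $r\ge1$ parameters, there is an aggregate model of size at most*

$$2^{O\left(r^{1/4}T^{3/4}\sqrt{\log T}\right)}$$

*that is exact for every $C$. For fixed $r$, the logarithm of its size is at most $T^{1/\sqrt2+o(1)}$.*

For fixed $r$, interval availability alone therefore excludes the exponential behaviour of Remark 1.

## VII. Conclusion

The linear-size model of [1] depends essentially on knowing the demand. With $r$ affine parameters, $1\le r\le(T-1)/8$, an exact outer model of an overnight fleet can require $2^{\sqrt{rT}/5}$ constraints, and $2^{O(\sqrt{rT}\log T)}$ always suffice.

Two gaps remain. One is the logarithmic factor in this exponent. The other concerns general intervals with fixed $r$, where the power of $T$ in the exponent is located only between $1/2$ and $1/\sqrt2$.

The lower bound is asymptotic, uses very large fleets, and concerns exact optimality. It does not apply to approximate or inner models. Nor does it apply to models with auxiliary variables, which can have polynomial size for interval fleets. Indeed, each device is equivalent to at most two with integer charging durations, and devices sharing a window and a duration can be merged, leaving $O(T^3)$ units. In the worst case, an exact outer model for uncertain demand can thus have polynomial size only by using such variables.

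## Appendix: Technical Proofs

### A. Proof of Lemma 1

Let $\pi\in\mathbb R^T$ have distinct values $\pi_1<\dots<\pi_Q$. Call the sets $W_i=\{t:\pi(t)\le\pi_i\}$, $i<Q$, its *chain*. Summation by parts gives

$$\pi\cdot d=\pi_Q\,d(\mathcal T)-\sum_{i<Q}(\pi_{i+1}-\pi_i)\,d(W_i).\tag{8}$$

Let each device charge as fast as possible in its available slots, taken in increasing order of $\pi$. The resulting profile has $d(W_i)=f(W_i)$ for every $i$. Two facts follow from (8).

- **(a)** Every minimiser of $\pi\cdot d$ over $\mathcal D$ satisfies all these equalities.
- **(b)** Any inequality $\pi\cdot d\ge c$ valid on $\mathcal D$ is implied by the energy equation and the inequalities $d(W_i)\le f(W_i)$.

Fix $\theta$. Let $d^*$ minimise $\sum_t(D^I_\theta(t)+d(t))^2$ over $\mathcal D$, and put $g=D^I_\theta+d^*$. By first-order optimality, $d^*$ minimises $g\cdot d$, so (a) applies to the chain of $g$. If $\lambda$ is not a value of $g$ and $W=\{t:g(t)<\lambda\}$, then for every $V$

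$$F_{\theta,\lambda}(V)\ge\sum_{t\in V}(g(t)-\lambda)\ge\sum_{t\in W}(g(t)-\lambda)=F_{\theta,\lambda}(W).$$

The second inequality is strict unless $V=W$. Conversely, a unique minimiser persists under small changes of $\lambda$. The critical sets arising from $\theta$ are therefore exactly the members of the chain of $g$.

*(i)* Let $d$ belong to the proposed model, and suppose first that $C$ is finite. Choose $\pi(t)\in\partial C(g(t))$, using equal subgradients at equal loads. The chain of $\pi$ is contained in that of $g$. By convexity and (8),

$$\sum_t\big[C(D^I_\theta(t)+d(t))-C(g(t))\big]\ge\pi\cdot(d-d^*)\ge0.$$

Every closed proper convex function is an increasing limit of finite convex functions. Hence $d^*$ is optimal over the model for every $C$. Since $d^*\in\mathcal D$, the model is exact.

*(ii)* Take a model exact for $C$, and replace each of its inequalities by those of its chain. By (b), the new model lies between $\mathcal D$ and the old one. It is therefore exact, and $d^*$ is optimal over it. Since $g>0$, the optimality conditions give

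$$C'(g(t))=\mu_0-\sum_{V\ni t}\mu_V,\qquad\mu_V\ge0,\tag{9}$$

where $V$ ranges over the retained sets with $d^*(V)=f(V)$.

Any two such sets $U,V$ satisfy

$$f(U)+f(V)=d^*(U\cup V)+d^*(U\cap V)\le f(U\cup V)+f(U\cap V),$$

so they are nested by (3). Equation (9) then shows that every member of the chain of $C'(g)$ is a retained set. As $C'$ is strictly increasing, this is the chain of $g$.

Thus every critical set is retained. Each original inequality contributed at most one set of each cardinality, so there were at least $K$ inequalities. ∎

### B. Proof of Lemma 2

By symmetry, assume $v>0$. By (P2), the word encoding $b_{a,l}$ on the negative side has a prefix whose number of ones is a constant plus $l(1-\beta)$. Let $-s$ be the last slot of this prefix, and take $A=\{-s,\dots,v\}$. Since $l>i$, we have $s<v$.

The set $A\setminus\{v\}$ consists of slot $0$, complete words, this prefix, and a possibly empty prefix of the word containing $v$. By (P1) and (P3),

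$$|(W^\theta\cap A)\setminus\{v\}|=c+l(1-\beta)+\eta,$$

where $c\ge0$ is an integer independent of $\theta$, and $0\le\eta\le i<l$. The choice $\tau=c+l$ gives the equivalence. The case $\beta=0$ also shows that $\tau\le|A|$. ∎

### C. Proof of Theorem 1

Take the largest $n$ with $4rn(n+1)+1\le T$. Then $n\ge1$ and

$$T\le4r(n+1)(n+2)\le24rn^2,$$

so $rn\ge\sqrt{rT}/5$. Order the slots as $v_1,\dots,v_T$, with the idle slots first, followed by $1,-1,2,-2,\dots,L,-L$.

*One term for each slot.* For an idle slot $v$, let $H_v(V)=\mathbf 1[v\in V]$.

Now let $v$ lie in a word encoding $b_{a,i}$. If $v$ carries the letter $b_{a,i}$, put $\vartheta=\theta_a$ and $\beta_l=b_{a,l}$. If it carries $\bar b_{a,i}$, put $\vartheta=2^n-1-\theta_a$ and $\beta_l=\bar b_{a,l}$. In both cases $\vartheta$ is affine in $\theta$. At integer $\theta$ we have $2\vartheta=\sum_l2^l\beta_l$, and $v\in W^\theta$ exactly when $\beta_i=1$.

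For $l>i$, let $(A_l,\tau_l)$ be given by Lemma 2 for $v$ and $\beta_l$. Define

$$H_v(V)=\sum_{l>i}2^l\min\{|V\cap A_l|,\tau_l\}+(2^i-1-2\vartheta)\,\mathbf 1[v\in V].$$

This depends only on the membership of $v$ and of earlier slots.

Let $\theta$ be an integer vector, and suppose that $V$ agrees with $W^\theta$ on the earlier slots. By Lemma 2,

$$H_v(V\cup\{v\})-H_v(V\setminus\{v\})=\sum_{l>i}2^l\beta_l+2^i-1-2\vartheta=2^i-1-\sum_{l\le i}2^l\beta_l.$$

This is at most $-1$ if $\beta_i=1$, and at least $1$ if $\beta_i=0$. Disagreeing with $W^\theta$ at $v$ therefore raises $H_v$ by at least one. The same is true for idle slots.

*Combining the terms.* Let $\psi(V)=\sum_{\tau=1}^{T-1}\min\{|V|,\tau\}$. For each $\theta\in\Theta$, the functions $\psi$ and $H_v$ each vary by at most $R=2^{n+2}T^2$ as $V$ varies. Put $M=R+1$ and

$$H=\psi+\sum_{e=1}^TM^{T+1-e}H_{v_e}.$$

If $V$ first differs from $W^\theta$ at $v_e$, then

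$$H(V)-H(W^\theta)\ge M^{T+1-e}-R\,(1+M+\dots+M^{T-e})=1.$$

Hence $W^\theta$ is the unique minimiser of $H$.

*The fleet.* Represent each term $\min\{|V\cap A|,\tau\}$ of $H$ by a device with window $A$, power $1$ and energy $\tau$, repeated as many times as its coefficient. Every window is an interval containing slot $0$.

Let $D^I_\theta(v)$ be the coefficient of the remaining term $\mathbf 1[v\in V]$, plus a constant $\lambda_0$ that makes all demands positive on $\Theta$. Then $H=F_{\theta,\lambda_0}$, so all $2^{rn}$ sets $W^\theta$ are critical.

Adding a slot to $V$ increases $\psi$ by $T-1-|V|$, which is strictly decreasing in $|V|$. Thus $\psi$ satisfies (3). The other device terms are submodular, so $f$ satisfies (3) as well. The sets $W^\theta$ have equal cardinality, and Lemma 1(ii) completes the proof. ∎

### D. Proof of Corollary 1

Take the preceding example with $r=1$ and demand $D_0+\theta D_1$. For each slot $t$, add a device available only at $t$, with power and energy $D_0(t)$. The new fleet has the function $\tilde f(V)=f(V)+D_0(V)$, which still satisfies (3).

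Choose a constant $c$ with $D_1+c>0$. Let $K=(2^n-1)!$, and fix the demand $D=K(D_1+c)$. After division by $\nu^2$, the quadratic dispatch problem for $\nu$ copies is the problem for one copy with demand $D/\nu$. With $\theta=K/\nu$,

$$\tilde f(V)+D(V)/\nu-(\lambda_0+c\theta)|V|=F_{\theta,\lambda_0}(V).$$

Each of $\theta=1,\dots,2^n-1$ arises from an integer $\nu$. The set $W^0$ is the unique minimiser for all sufficiently large $\nu$. The family $\{D/\nu\}$ therefore has $2^n$ critical sets of equal cardinality, and Lemma 1(ii) applies. ∎

### E. Proof of Lemma 3

Put $e=X_W-y$, so that $0\le e\le m$. For a window $\mathcal A_j=(s,t]$ meeting $I$,

$$|(W\cap\mathcal A_j)\setminus I|-o_j=e(p)-e(\min\{s,p\})+e(\max\{t,q\})-e(q).\tag{10}$$

Suppose that $e(p)=0$ and $e(q)=m$. Then (10) is nonpositive. With $U=(W\cap I)\setminus Z$, it follows that

$$|(W\setminus U)\cap\mathcal A_j|\le o_j+|Z\cap\mathcal A_j|.$$

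Adding $U$ raises both counts by $|U\cap\mathcal A_j|$. By concavity of each $\phi_j$,

$$G_\xi(Z\cup U)-G_\xi(Z)\le F_\xi(W)-F_\xi(W\setminus U).$$

If $U\ne\emptyset$, the right side is negative, contrary to the optimality of $Z$.

Suppose instead that $e(p)=m$ and $e(q)=0$. Then (10) is nonnegative. With $U=Z\setminus W$,

$$|W\cap\mathcal A_j|\ge o_j+|(Z\setminus U)\cap\mathcal A_j|.$$

Concavity now gives

$$F_\xi(W\cup U)-F_\xi(W)\le G_\xi(Z)-G_\xi(Z\setminus U)\le0.$$

Uniqueness of $W$ forces $U=\emptyset$. ∎

### F. Proof of Lemma 4

For the empty tournament take $\{\emptyset\}$. In a tournament on $n\ge1$ vertices, call a vertex *strong* if it has more than $n/2$ out-neighbours, and *weak* otherwise. Write $N^+(v)$ and $N^-(v)$ for the out-neighbours and in-neighbours of $v$. Construct the family recursively from:

1. the set of all strong vertices;
2. for each weak $v$, the sets $\{v\}\cup N^-(v)\cup S$, with $S$ in the family for $N^+(v)$;
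3. for each strong $v$, the members of the family for $N^-(v)$.

If $Y^+$ contains a weak vertex $v$, then $Y^-\subseteq N^+(v)$, and by induction a set of the second kind works. If $Y^-$ contains a strong vertex $v$, then $Y^+\subseteq N^-(v)$, and a set of the third kind works. Otherwise the first set works.

Each recursive call involves at most $\lfloor n/2\rfloor$ vertices. There are thus at most $1+\lfloor\log n\rfloor$ levels, each multiplying the count by at most $n+1$. ∎

### G. Proof of Lemma 5

Consider a band $(y,m)$ with $m\ge1$. For each of the at most $\Gamma$ arc configurations, fix a family from Lemma 4 in each group. Form all unions $S$ of one member per group. This produces at most $2^B$ sets in total.

Let $W\in\mathcal U$ lie in the band, and choose $\xi$ for which it is the unique minimiser. By (7), one of these sets $S$ contains every high instant of $W$ and no low instant. Since $X_W-y$ is integer-valued, $W$ lies in the band $(y+\mathbf 1_S,\,m-1)$. The members of $\mathcal U$ in a band of width $m$ are therefore covered by at most $2^B$ bands of width $m-1$. By induction, there are at most $2^{mB}$ such members.

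Next, any $W\subseteq\mathcal T$ lies in the band $(y,2m)$ given by

$$y(t)=m\left\lfloor X_W\big(m\lfloor t/m\rfloor\big)/m\right\rfloor.$$

This function starts at zero and changes only at multiples of $m$, each time by $0$ or $m$. There are at most $2^{T/m}$ such functions. Hence

$$\log|\mathcal U|\le T/m+2mB.$$

If $B\le T$, the choice $m=\lceil\sqrt{T/B}\,\rceil$ gives at most $3\sqrt{TB}+2B\le5\sqrt{TB}$. If $B>T$, the trivial bound $\log|\mathcal U|\le T$ suffices. ∎

### H. Proof of Lemma 6

Fix $y$, and let $p<q$ lie in one group. Every window that meets $I=(p,q]$ meets it in a prefix $(p,t]$ or a proper suffix $(t,q]$.

Fix $z=|Z|$ and put $x_t=|Z\cap(p,t]|$. Each device term of (6) is then $\phi_j(o_j+x_t)$ or $\phi_j(o_j+z-x_t)$ for a single $t>p$.

Form a directed graph with vertices $(t,x)$, where $p\le t\le q$ and $0\le x\le z$. Vertex $(t,x)$ receives arcs from $(t-1,x)$ and $(t-1,x-1)$, when these exist. Both arcs carry the device terms associated with $t$, evaluated at $x_t=x$. The second also carries $D^I_\theta(t)-\lambda$. The minimum of $G_\xi$ over sets of size $z$ is the distance from $(p,0)$ to $(q,z)$.

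Take the disjoint union of these graphs over all $(p,q,z)$. It has at most $J=(T+1)^5$ vertices, its paths have at most $T$ arcs, and its arc lengths are affine in $\xi$.

Let $\delta_i(u,v)$ be the least length of a path from $u$ to $v$ with at most $2^i$ arcs. Whether this is finite does not depend on $\xi$. The finite values of $\delta_0$ are affine, and

$$\delta_{i+1}(u,v)=\min_w\{\delta_i(u,w)+\delta_i(w,v)\}.$$

Suppose that $\mathbb R^{r+1}$ has been partitioned so that every finite $\delta_i(u,v)$ is affine on each part. Subdivide each part according to the signs of the differences between finite candidates in these minima. There are at most $J^4$ differences. By (4), each part splits into at most $(2J^4+1)^{r+1}$ pieces, on which every finite $\delta_{i+1}(u,v)$ is affine.

After $\lceil\log T\rceil$ rounds, all finite distances are affine on each part. One further round compares the values for different $z$, and so determines all tournament arcs within the groups. We may therefore take

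$$\Gamma=(2J^4+1)^{(r+1)(\lceil\log T\rceil+1)}.\qquad∎$$

### I. Proof of Theorem 2

One-slot devices contribute terms that are linear in the indicator of $V$. We absorb them into $D_0$, which leaves (2) unchanged.

Let $t_1<\dots<t_k$ meet all remaining windows, and use the $k+1$ groups

$$\{0,\dots,t_1-1\},\ \{t_1,\dots,t_2-1\},\ \dots,\ \{t_k,\dots,T\}.$$

If $p<q$ lie in one group, then $(p,q]$ contains no $t_i$, and hence no window. Lemmas 5 and 6 apply with $B=O((r+k)\log^2T)$. Every critical set belongs to $\mathcal U$, so Lemma 1(i) gives the model. ∎

### J. Proof of Theorem 3

For given $r$, let $h(T)\le T$ be the largest value of $\log|\mathcal U|$ over all functions (5) on $T$ slots. It is nondecreasing, since one can append a slot with sufficiently high demand.

Partition the instants into at most $T/\ell+1$ groups of at most $\ell$ consecutive instants. For a pair within a group, $G_\xi$ has the form (5) on fewer than $\ell$ slots. It is submodular, so its minimisers are closed under union. The largest minimiser becomes the unique one when $\lambda$ is increased slightly.

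For fixed $y,p,q$, the largest minimiser therefore belongs to a list of at most $2^{h(\ell)}$ sets that does not depend on $\xi$. It is identified by the signs of the pairwise differences of their values. All arcs within the groups are thus determined by the signs of at most $T^2\,4^{h(\ell)}$ affine functions. By (4) and Lemma 5,

$$h(T)^2=O\Big(T\big[(T/\ell+1)\log^2T+r\,(h(\ell)+\log T)\big]\Big).\tag{11}$$

For $r\le T$, use $h(\ell)\le\ell$ and choose $\ell=\lceil\sqrt{T/r}\,\log T\rceil$. This gives $h(T)=O(r^{1/4}T^{3/4}\sqrt{\log T})$. For $r>T$ that bound is trivial.

Now fix $r$, and let implied constants depend on it. Let $\alpha$ be the infimum of the numbers $a>0$ with $h(T)=O(T^a)$. For $a>\alpha$, the choice $\ell=\lceil T^{1/(1+a)}\rceil$ in (11) gives

$$h(T)^2=O_a\big(T^{1+a/(1+a)}\log^2T\big).$$

Letting $a$ decrease to $\alpha$ yields $2\alpha\le1+\alpha/(1+\alpha)$, that is, $\alpha\le1/\sqrt2$. Both claims follow from Lemma 1(i). ∎
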